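# Extending Order Constraints in Reducible Partially Specified Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fekete, Köhler, and Teich proved that a partial order contained in a comparability graph extends to a transitive orientation exactly when two local implication rules produce no conflict. Their theorem requires the whole graph, whereas a branch-and-bound search knows only part of it. We extend the theorem to a class of partially specified instances that we call reducible. The result covers partial orders and, with one rule widened, interval orders; a condition of Gallai's type replaces the assumption that a comparability graph is given. The class contains all instances whose decided pairs form a graph without an induced $P_4$ or $C_4$. For arbitrary precedence constraints, it also contains every instance reached by deciding the remaining pairs in lexicographic order. Reducible instances with $n$ vertices can be solved in $O(n^3)$ time. When pairs are decided between whole groups of vertices, the exclusion of $P_4$ and $C_4$ is best possible for the criterion.

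## 1. Introduction

**Packing with Precedence Constraints.** Exact methods for orthogonal packing based on packing classes [6] record, for each coordinate axis, which pairs of boxes have overlapping projections. The other pairs form a comparability graph, and a transitive orientation of this graph arranges the boxes along the axis. If the axis is time, the orientation may have to contain a given precedence order.

Fekete, Köhler, and Teich [5] characterized when this is possible. A partial order contained in a comparability graph extends to a transitive orientation if and only if repeated $P_3$ implications and transitivity implications lead to no conflict.

They use these rules in a tree search that decides the pairs one at a time. Their theorem shows that the test is exact at the leaves, where all pairs are decided. At an inner node a conflict still justifies pruning, but the theorem says nothing about a node without a conflict. We study when the test is exact at such nodes.

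**Related Work.** For fully specified graphs the extension problem is well understood. Korte and Möhring [13] treated it in the scheduling setting. Klavík, Kratochvíl, Krawczyk, and Walczak [12] gave a polynomial algorithm for general comparability graphs, and Münch, Rutter, and Stumpf [16] reached linear time.

With undecided pairs we obtain sandwich problems. These are NP-complete for comparability graphs and for interval graphs, even without precedence constraints [9, 10]. The closest positive results concern the *sunflower* case. There the vertices are split into a core and several petals, and the undecided pairs are those joining different petals. Jampani and Lubiw [11] extended the theory of implication classes to this case. Linear-time algorithms are known for comparability graphs [16] and, by Rutter and Stumpf [18], for interval graphs. Petals of size one give the partitioned probe problems [2, 15].

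The nodes of a search tree are in general not sunflowers, since the precedence constraints alone already decide the edges of an arbitrary comparability graph.

**Results of this paper.** We prove that local implications characterize feasibility for all *reducible* instances, both for partial orders and for interval orders (Theorem 3.1). Reducibility is a condition on which pairs are decided and which of them are precedence constraints. It has three main consequences.

- The theorem of [5] extends to all instances whose decided pairs form a graph with no induced $P_4$ or $C_4$. These include sunflowers, and sunflowers nested to any depth.
- For any precedence order, a search that branches lexicographically has an exact $O(n^3)$ test at every node (Corollary 5.2).
- If the decided pairs are given by a graph $H$ on groups of vertices, the criterion is exact for all such instances if and only if $H$ has no induced $P_4$ or $C_4$ (Theorem 5.3).

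These results concern the order structure along one axis. Box sizes and the interaction between axes are not covered. We also do not improve the linear running times known for complete graphs and sunflowers.

The proof in [5] uses modular decomposition. Ours inserts one vertex at a time and uses a version of the triangle lemma [8].

Section 2 defines reducible instances. Section 3 states the rules and the main theorem, which is proved in Section 4. Section 5 gives the algorithm and the limits of the criterion.

## 2. Preliminaries

### 2.1. Terminology

**Instances.** An *instance* $(V,E,N,P)$ consists of a set $V$ of $n$ vertices, disjoint sets $E$ and $N$ of unordered pairs of distinct vertices, and a strict partial order $P$ on $V$ whose comparable pairs all lie in $E$. The pairs in $E\cup N$ are *decided*. The graph $G=(V,E\cup N)$ is the *pattern* of the instance.

We write $ab$ for the ordered pair $(a,b)$ and call it an *arc* if $\{a,b\}\in E$. Thus $P$ is a set of arcs. We write $a\parallel b$ if $a=b$ or $\{a,b\}\in N$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$.

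**Solutions.** We treat two problems in parallel.

- In the *order case*, a solution is a strict partial order $\prec$ on $V$ that contains $P$, makes all pairs in $E$ comparable, and leaves all pairs in $N$ incomparable.
- In the *interval case*, $\prec$ must also be an interval order. That is, there are real intervals $[l_v,r_v]$ such that $u\prec v$ if and only if $r_u<l_v$.

The interval case is the one that arises in packing, where $N$ holds the pairs whose projections must overlap.

### 2.2. Reducible Instances

A vertex $v$ *sees* a set $S$ if $\{v,u\}$ is decided for every $u\in S-v$. A vertex $v\in S$ is *passive in $S$* if every decided pair $\{v,u\}\subseteq S$ is comparable in $P$.

An instance is **reducible** if every nonempty set $S$ with $G[S]$ connected contains a vertex that sees $S$ or is passive in $S$.

Both properties of $v$ pass to subsets containing $v$. Reducibility can therefore be tested in $O(n^3)$ time, by repeatedly deleting such a vertex from a component of the remaining pattern.

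Let $V=\{v_1,\dots,v_n\}$, and write each pair with its smaller index first. A linear order on the pairs is *monotone* if $\{v_h,v_k\}$ comes no later than $\{v_i,v_j\}$ whenever $h\le i$ and $k\le j$. The lexicographic order is an example.

**Proposition 2.1.** *An instance is reducible in each of the following cases.*

1. *Its pattern has no induced $P_4$ or $C_4$.*
2. *Its decided pairs are the comparable pairs of $P$ together with an initial segment of a monotone order.*

*Proof.* A connected graph without an induced $P_4$ or $C_4$ has a vertex adjacent to all others [19]. This gives (1).

For (2), let $|S|\ge2$, and let $i$ and $j$ be the least and greatest indices in $S$. If $\{v_i,v_j\}$ lies in the segment, so does every $\{v_i,v_k\}$ with $i<k\le j$, and $v_i$ sees $S$. Otherwise the segment contains no $\{v_k,v_j\}$ with $i\le k<j$, and $v_j$ is passive in $S$. $\square$

## 3. Implications in Partially Specified Graphs

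In the interval case, two distinct arcs $ab$ and $a'b'$ are *linked* if
$$a\parallel a'\quad\text{and}\quad b\parallel b'.$$
In the order case we also require $a=a'$ or $b=b'$, so that links are exactly the $P_3$ implications of [5]. The *implication classes* are the classes of the equivalence relation generated by links.

A solution contains both or neither of two linked arcs. To see this, suppose that $a\prec b$ and $b'\prec a'$. If $a=a'$ or $b=b'$, transitivity makes a pair in $N$ comparable. In the interval case we get the contradiction $r_a<l_b\le r_{b'}<l_{a'}\le r_a$.

A set $F$ of arcs is *closed* if it obeys the following rules.

**D1:** If an arc is in $F$, so is every arc linked to it.

**D2:** If $ab,bc\in F$ and $\{a,c\}\in E$, then $ac\in F$.

The *closure* of $P$ is the smallest closed set containing $P$. A *conflict* is a pair of opposite arcs $ab,ba$. Note that if $ab,bc\in F$ and $\{a,c\}\in N$, then D1 produces a conflict.

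In [5] the graph is assumed to be a comparability graph. In place of this assumption we use the following condition, which goes back to Gallai's implication classes [7].

**D0:** No implication class contains a conflict.

For complete patterns in the interval case, D0 is closely related to the invertible pairs of Feder, Hell, Huang, and Rafiey [4].

The arcs that belong to a solution form a closed set containing $P$ and exactly one of any two opposite arcs. So every solvable instance satisfies D0, and its closure of $P$ is conflict-free. For reducible instances the converse holds.

**Theorem 3.1.** *In both the order case and the interval case, a reducible instance has a solution if and only if D0 holds and the closure of $P$ has no conflict. Moreover, if a reducible instance satisfies D0, then every conflict-free closed set $F\supseteq P$ is contained in a solution.*

If all pairs are decided, the instance is reducible, and D0 holds in the order case whenever $(V,E)$ is a comparability graph. Thus Theorem 3.1 contains the theorem of [5].

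## 4. Extending Closed Sets of Arcs

Throughout this section the instance is reducible, D0 holds, and $F\supseteq P$ is closed and conflict-free.

**Virtual arcs.** We first replace links on four vertices by links on three. For this we orient certain overlapping pairs along with the disjoint ones, an idea also used by McConnell [14].

In the interval case, *mark* a pair $\{a,b\}\in N$ if there are vertices $p,q$ with
$$\{p,a\},\{q,b\}\in N,\qquad \{p,b\},\{a,q\}\in E.$$
In the order case no pair is marked. The two orientations of a marked pair are *virtual arcs*. For the rest of this section, "arc" includes virtual arcs, and arcs on pairs of $E$ are called *proper*.

A *step* joins two arcs $ab,a'b$, or two arcs $ba,ba'$, if $\{a,a'\}\in N$ and at least one of the two arcs is proper. The three vertices of a step are pairwise decided. For arcs $e,f$ inside a set $W\subseteq V$, write $e\approx_W f$ if they are joined by a possibly empty chain of steps inside $W$. Reversing both arcs preserves this relation.

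**Lemma 4.1.** *Two proper arcs are $\approx_V$-equivalent if and only if they lie in the same implication class. Every virtual arc is $\approx_V$-equivalent to a proper arc.*

*Proof.* Steps between proper arcs are exactly the links on three vertices. This settles the order case.

In the interval case, let $ab$ be virtual. The arcs one step away from it are the proper arcs $pb$ with $\{p,a\}\in N$ and the proper arcs $aq$ with $\{q,b\}\in N$. Both kinds exist, and each $pb$ is linked to each $aq$. Hence they all lie in one implication class. This proves the second assertion and the "only if" part of the first.

Conversely, let $ab$ and $a'b'$ be linked, with $a\ne a'$ and $b\ne b'$. The four vertices are distinct and form a cycle of $G$. None is passive in this set, because each lies in one of the pairs $\{a,a'\},\{b,b'\}\in N$. So one of them sees the others, and by symmetry we may assume that $\{a,b'\}$ is decided. This pair is either in $E$ or marked, with $p=a'$ and $q=b$. Thus $ab,\ ab',\ a'b'$ is a chain of steps. $\square$

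Add to $F$ all virtual arcs that are $\approx_V$-equivalent to its members. By Lemma 4.1:

- no arc is $\approx_V$-equivalent to its reverse (we continue to call this D0);
- $F$ is a conflict-free union of $\approx_V$-classes, and its proper arcs satisfy D2.

An arc is *fixed* if it or its reverse lies in $F$, and *free* otherwise. Equivalent arcs are both fixed or both free.

**Moving a triangle.** The next lemma adapts the triangle lemma [8] to virtual arcs and undecided pairs. Jampani and Lubiw [11] proved a corresponding statement for two graphs with a shared apex.

**Lemma 4.2.** *Let $X\subseteq W$, and let $z\in W$ see $X$. Let $ab$ be an arc inside $X$ such that $az$ and $zb$ are proper arcs, neither of which is $\approx_W$-equivalent to $ab$. If $a'b'\approx_X ab$, then $a'z$ and $zb'$ are proper arcs, and*
$$a'z\approx_W az,\qquad zb'\approx_W zb.$$

*Proof.* The conclusion implies that $a'b'$ satisfies the hypotheses on $ab$, so it suffices to treat one step. By symmetry let $b'=b$ and $\{a,a'\}\in N$.

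Since $\{a,z\}\in E$, we have $a'\ne z$, so $\{a',z\}$ is decided. If it were in $N$, a step would join $a'b$ to the proper arc $zb$, giving $zb\approx_W ab$. Hence $\{a',z\}\in E$, and a step joins $a'z$ to $az$. $\square$

For passive vertices we need one more fact.

**Lemma 4.3.** *Let $C\subseteq W$, and let $w$ be passive in $W\setminus C$. Every free arc inside $W$ that contains $w$ lies inside $C+w$. So does every step inside $W$ that involves $w$ and joins free arcs.*

*Proof.* If $u\in W\setminus(C+w)$ and $\{w,u\}$ is decided, then this pair is comparable in $P$. Hence it lies in $E$, and both of its arcs are fixed. This proves the first claim. In a step between free arcs, each of the three pairs either lies in $N$ or carries a free arc, so none of them is $\{w,u\}$. $\square$

**Inserting a vertex.** An *orientation of* $B\subseteq V$ is a set consisting of exactly one of any two opposite arcs inside $B$. For $B\subseteq W$, an orientation $O$ of $B$ is *$W$-good* if the following hold.

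**O1:** Of any two $\approx_W$-equivalent arcs inside $B$, it contains both or neither.

**O2:** It contains every arc of $F$ inside $B$.

**O3:** It contains no directed triangle of proper arcs.

A $W$-good orientation is also $W'$-good whenever $B\subseteq W'\subseteq W$. It has the following property:

$$\text{If } ab,bc\in O \text{ are proper and } \{a,c\} \text{ is decided, then } ac \text{ is a proper arc of } O. \tag{T}$$

Indeed, $\{a,c\}\in N$ would give $ab\approx_W cb$, contrary to O1. So $\{a,c\}\in E$, and O3 applies.

In the next proof we distinguish classes according to whether they meet the part already oriented. This follows the distinction between super classes and base classes in [11].

**Lemma 4.4.** *Let every vertex of $C\subseteq W$ see $W$, and let $w\in W\setminus C$. Suppose that either*

*(i) $w$ sees $W$, and $B=C$; or*

*(ii) $w$ is passive in $W\setminus C$, and $B=W-w$.*

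*Then every $W$-good orientation $O$ of $B$ extends to a $W$-good orientation of $B+w$.*

*Proof.* Write $\approx$ for $\approx_W$; all classes in this proof are classes of $\approx$. A class is *old* if it contains an arc inside $B$. It is *open* if it is not old and its arcs are free. We apply the same words to the arcs of the class. Both properties are invariant under reversal.

Put $X=W$ in case (i) and $X=C+w$ in case (ii). We use three facts.

- **(a)** Every $z\in B$ with $\{z,w\}\in E$ sees $X$.
- **(b)** Every free old arc containing $w$ lies inside $X$ and is $\approx_X$-equivalent to an arc inside $B$.
- **(c)** The arcs of an open class lie inside $X$ and are pairwise $\approx_X$-equivalent.

Fact (a) holds because the vertices of $C$ see $W$. Facts (b) and (c) are immediate in case (i), and in case (ii) they follow from Lemma 4.3. For (b), follow a chain until it first reaches an arc avoiding $w$. For (c), note that all arcs of the class contain $w$.

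We now select one class from each pair of opposite classes.

*Classes that are not open.* Select every class that meets $O$ or is contained in $F$. By O1, exactly one of two opposite old classes meets $O$. By O2, an old class contained in $F$ meets $O$. Of two opposite classes of fixed arcs, exactly one lies in $F$. So we have selected exactly one from each pair of opposite classes that are not open.

*Open classes.* Let $Z$ be the set of $a\in B$ for which $aw$ is proper and open. Then $Z\subseteq C$; in case (ii) this follows from Lemma 4.3. Call $a\in Z$ *low* if there is a *witness* $b\in B$ with proper arcs
$$ab\in O\quad\text{and}\quad bw\in F.$$
Select the class of $aw$ for every low $a$, and the class of $wa$ for every other $a\in Z$. The following two claims show that this never selects opposite classes.

*Claim 1. There are no $a,a'\in Z$ with $aw\approx wa'$.*

Suppose there are. By D0 we have $aw\not\approx a'w$, so $a\ne a'$ and $\{a,a'\}\notin N$. As $a'$ sees $W$, the pair $\{a,a'\}$ is in $E$. The arc $aa'$ is old, so $aa'\not\approx aw$. Apply Lemma 4.2 to $aw$, with $z=a'$ and with $W$ in the role of $X$. For the equivalent arc $wa'$ it asserts that $a'a'$ is an arc, which is absurd.

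*Claim 2. If $a,a'\in Z$, $aw\approx a'w$, and $a$ is low, then $a'$ is low.*

Let $b$ be a witness for $a$. Neither $ab$ nor $bw$ is open, so neither is equivalent to $aw$. By (a) and (c), Lemma 4.2 applies to $aw$ with $z=b$. It shows that $a'b$ is proper and equivalent to $ab$. By O1 we have $a'b\in O$, so $b$ is a witness for $a'$.

From each remaining pair of opposite classes select either one; the two are distinct by D0. Let $O'$ consist of the arcs inside $B+w$ that belong to selected classes. This orientation extends $O$ and satisfies O1 and O2.

*Verification of O3.* A directed triangle of proper arcs in $O'$ must contain $w$. Let it be $wa,ab,bw$.

Suppose that $wa$ is free and old. The arcs $wb$ and $ba$ are not in $O'$, so neither is equivalent to $wa$. By (b) there is an arc $w'a'\approx_X wa$ inside $B$. Lemma 4.2 with $z=b$ gives proper arcs $a'b\approx ab$ and $bw'\approx bw$. Thus $w'a'$, $a'b$, and $bw'$ all lie in $O$, contrary to (T). The same argument with $z=a$ shows that $bw$ cannot be free and old. Therefore each of $wa$ and $bw$ is in $F$ or open.

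Suppose that $bw\in F$. If $wa\in F$, then D2 and O2 give $ba\in O$. If $wa$ is open, then $a$ is low with witness $b$, so $aw\in O'$. Both conclusions are impossible. Hence there is no directed triangle of proper arcs in $O'$ whose arc entering $w$ lies in $F$.

It follows that $bw$ is open, and so $b$ is low. Let $c$ be a witness, so that $bc\in O$ and $cw\in F$. Since $ab\in O$, we have $c\ne a$.

We claim that $\{a,c\}$ is decided. This is clear if $a$ or $c$ lies in $C$. Otherwise we are in case (ii), and both $a$ and $c$ are comparable with $w$ in $P$. As $O'$ agrees with $P$, we get $cw,wa\in P$, and therefore $ca\in P$.

Now (T) shows that $ac$ is a proper arc of $O$. Then $wa,ac,cw$ is a directed triangle with $cw\in F$, which we have just excluded. $\square$

**Lemma 4.5.** *Let every vertex of $C\subseteq W$ see $W$. Then every $W$-good orientation $O$ of $C$ extends to a $W$-good orientation of $W$.*

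*Proof.* We use induction on the size of $S=W\setminus C$. There is nothing to prove if $S$ is empty. Otherwise reducibility leaves three cases.

*Case 1: $G[S]$ is disconnected.* For each component $S_i$, extend $O$ by induction to a $(C\cup S_i)$-good orientation of $C\cup S_i$. Every arc, step, and triangle inside $W$ lies inside some $C\cup S_i$. So the union of these orientations is $W$-good.

*Case 2: some $w\in S$ sees $S$.* Then $w$ sees $W$. Extend $O$ to $C+w$ by Lemma 4.4(i), and apply induction to $C+w\subseteq W$.

*Case 3: some $w$ is passive in $S$.* By induction, $O$ extends to a $(W-w)$-good orientation $O'$ of $W-w$. We show that $O'$ is $W$-good, after which Lemma 4.4(ii) finishes the proof.

Only O1 needs checking, and for fixed arcs it follows from O2. Consider a chain of steps inside $W$ between two free arcs that avoid $w$. By Lemma 4.3, each maximal run of arcs containing $w$ is preceded and followed by an arc inside $C$. These two arcs are $\approx_W$-equivalent, so $O$ contains both or neither. All other steps lie inside $W-w$ and are respected by $O'$. Hence $O'$ contains both ends of the chain or neither. $\square$

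**From orientations to orders.** A good orientation satisfies only local conditions. It remains to exclude long obstructions that pass through undecided pairs.

**Lemma 4.6.** *Let $O$ be the set of proper arcs of a $V$-good orientation of $V$. Then $O$ is contained in a solution.*

*Proof.* We have $P\subseteq O$. So an arc of $O$ whose ends are comparable in $P$ belongs to $P$. We first prove:

$$\text{If } v_0,\dots,v_k \text{ is a directed path in } O \text{ and } \{v_0,v_k\} \text{ is decided, then } v_0v_k\in O. \tag{$*$}$$

Take a shortest counterexample. By (T), $k\ge3$. No other pair $\{v_i,v_j\}$ with $j\ge i+2$ is decided, since minimality would give $v_iv_j\in O$ and thus a shorter counterexample. The path therefore induces a chordless cycle of length at least four in $G$.

No vertex of this cycle sees all of it, so one of its vertices is passive in it. If this is an inner vertex of the path, its two arcs on the path lie in $P$, and transitivity of $P$ gives a chord. If it is $v_0$ or $v_k$, then $\{v_0,v_k\}\in E$ and $v_kv_0\in O$. The cycle is then directed, and we get a chord in the same way. This proves $(*)$.

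By $(*)$, $O$ is acyclic, and its transitive closure leaves all pairs in $N$ incomparable. This settles the order case.

For the interval case, define a digraph $\Delta$ on the symbols $l_v,r_v$ for $v\in V$. For every ordered pair $(u,v)$ such that $u=v$ or $\{u,v\}$ is decided, include
$$r_u\to l_v\ \text{ if } uv\in O,\qquad l_v\to r_u\ \text{ otherwise}.$$
If $\Delta$ is acyclic, a topological numbering gives intervals $[l_v,r_v]$. For a decided pair we then have $r_u<l_v$ exactly when $uv\in O$, so these intervals define the required solution.

Suppose that $\Delta$ has a directed cycle. Choose an inclusion-minimal set $S\subseteq V$ whose symbols contain one, and let $K$ be a shortest directed cycle on these symbols. Every vertex of $S$ has a symbol on $K$, so $G[S]$ is connected.

Assume that some $s$ is passive in $S$. Whenever $K$ enters $\{l_s,r_s\}$, it comes from a symbol of some $b$ with $bs\in P$. It then leaves for a symbol of some $c$ with $sc\in P$. Since $bc\in P$, the digraph $\Delta$ contains the path
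$$l_b\to r_b\to l_c\to r_c,$$
and part of this path bypasses the visit to $s$. Bypassing all visits gives a closed directed walk on the symbols of $S-s$, contrary to minimality.

Hence some vertex of $S$ sees $S$. One of its symbols lies on $K$ and is adjacent to all symbols of the other kind on $K$. A shortest directed cycle has no chord, so $K$ has length four, say
$$r_a\to l_b\to r_c\to l_d\to r_a.$$
Here $ab,cd\in O$ and $cb,ad\notin O$. Moreover, $b,c$ are equal or form a decided pair, and the same holds for $a,d$.

If $\{b,c\}\in E$, then $bc\in O$, and acyclicity together with $(*)$ gives $ad\in O$. So $b\parallel c$, and by symmetry $a\parallel d$. Thus $ab$ and $dc$ are equal or linked. Lemma 4.1 and O1 give $dc\in O$, which contradicts $cd\in O$. $\square$

**Proof of Theorem 3.1.** Necessity was shown in Section 3. For sufficiency, assume D0 and let $F\supseteq P$ be closed and conflict-free. Lemma 4.5, with $C=\emptyset$ and $W=V$, gives a $V$-good orientation of $V$. It contains $F$ by O2, and its proper arcs lie in a solution by Lemma 4.6. $\square$

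## 5. Using the Criterion

### 5.1. Solving Reducible Instances

The construction below uses the limited backtracking technique of Even, Itai, and Shamir [3].

**Theorem 5.1.** *In both cases, one can decide in $O(n^3)$ time whether a reducible instance has a solution, and construct one if it does.*

*Proof.* The marked pairs and the steps are found by inspecting all triples. By Lemma 4.1, a graph search on the steps yields the implication classes, and hence a test for D0.

Closures are computed with a queue. Each class is added at most once, and each added arc requires inspecting $O(n)$ triangles. Adding $k$ arcs thus takes $O(kn)$ time, so the criterion can be tested in $O(n^3)$ time.

Suppose that it holds, and let $F$ be the closure of $P$. While some $\{a,b\}\in E$ is unoriented, compute the closures of $F\cup\{ab\}$ and $F\cup\{ba\}$ in parallel, alternating single operations. By Theorem 3.1, $F$ lies in a solution, so at least one of the two is conflict-free. Keep the first computation that finishes without a conflict, and undo the other.

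The discarded work is proportional to at most the retained work, which totals $O(n^3)$. At the end $F$ orients all of $E$ and lies in a solution. In the order case, output its transitive closure. In the interval case, the digraph $\Delta$ built from $F$ is acyclic, because a directed cycle would give contradictory inequalities for the endpoints of that solution. Output the intervals of a topological numbering. $\square$

**Corollary 5.2.** *Let $P$ be any partial order. Consider a search that starts with the comparable pairs of $P$ in $E$ and assigns the other pairs to $E$ or $N$ in a monotone order. In both cases, a node satisfies the criterion of Theorem 3.1 if and only if some leaf below it has a solution. The test takes $O(n^3)$ time.*

*Proof.* Every node is reducible by Proposition 2.1(2). A solution at a node determines a solvable leaf below it, and a solution at such a leaf is a solution at the node. Now apply Theorems 3.1 and 5.1. $\square$

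A packing algorithm may also fix pairs out of turn because of box sizes. The guarantee applies to the instance in which such pairs are left undecided until their turn.

### 5.2. Limits of the Implications

Let $H$ be a graph. In an *$H$-instance*, $V$ is partitioned into possibly empty groups indexed by the vertices of $H$. A pair is decided exactly when its ends lie in the same group or in adjacent groups.

**Theorem 5.3.** *In both cases, the criterion of Theorem 3.1 characterizes solvability for all $H$-instances if and only if $H$ has no induced $P_4$ or $C_4$. If $H$ has one, the criterion fails on an $H$-instance with ten vertices that is solvable when $P$ is omitted.*

*Proof.* Two vertices of one group have the same closed neighborhood in the pattern, and neither $P_4$ nor $C_4$ has two such vertices. So if $H$ has no induced $P_4$ or $C_4$, neither has the pattern. Proposition 2.1(1) and Theorem 3.1 then apply.

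Otherwise place the groups
$$V_1=\{x,x'\},\quad V_2=\{a_1,a_2,a_3\},\quad V_3=\{b_1,b_2,b_3\},\quad V_4=\{y,y'\}$$
in this order along the induced path or cycle, and leave all other groups empty. Represent $a_1,b_1,a_2,b_2,a_3,b_3$ by the points $1,\dots,6$. Represent $x,y$ by $[1,4]$ and $x',y'$ by $[3,6]$. Put a decided pair into $N$ if its intervals meet, and into $E$ otherwise.

Then $E$ consists of all pairs inside $V_2\cup V_3$ together with
$$\{x,a_3\},\quad\{x',a_1\},\quad\{y,b_3\},\quad\{y',b_1\}.$$
These intervals solve the instance without precedence constraints, so D0 holds. Now let
$$P=\{a_1b_2,\ a_3b_2,\ b_1a_2,\ b_3a_2\}.$$

No two arcs of $P$ are consecutive, so $P$ is a partial order and D2 adds nothing. An arc linked to an arc of $P$ would join $V_1\cup V_2$ to $V_3\cup V_4$ and have an end in $V_1\cup V_4$. There is no such pair in $E$. Thus $P$ is closed and conflict-free.

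However, consecutive arcs in the sequence
$$a_1a_2,\quad a_1x',\quad a_1a_3,\quad xa_3,\quad a_2a_3$$
are linked in both cases. Every solution therefore places $a_2$ between $a_1$ and $a_3$. Both of these precede $b_2$, so $a_2\prec b_2$. Symmetrically $b_2\prec a_2$, and hence there is no solution. $\square$

One might hope to combine the two parts of Proposition 2.1, by adding an arbitrary order $P$ to a pattern without an induced $P_4$ or $C_4$. A variant of the betweenness reductions in [1, 10] shows that the resulting problem is hard.

**Proposition 5.4.** *In both cases, solvability is NP-complete for instances whose pattern is the union of vertex-disjoint cliques and the comparability graph of $P$.*

*Proof.* Membership in NP is clear. We reduce from Betweenness, which is NP-complete [17]. It asks, for given triples $(e,f,g)$ of distinct elements, whether some linear order places each $f$ between its $e$ and $g$.

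The first clique has vertices $e^-,\hat e,e^+$ for every element $e$. The pairs $\{\hat e,e^-\}$ and $\{\hat e,e^+\}$ are in $N$, and all its other pairs are in $E$. For each triple $t=(e,f,g)$, add a clique that is a copy of $V_1\cup V_2$ above, with $e_t,f_t,g_t,x_t,x'_t$ in the roles of $a_1,a_2,a_3,x,x'$. Let $P$ consist of the arcs $e^-e^+$, $e^-e_t$, and $e_te^+$, for all elements $e$ and all triples $t$ containing $e$.

In a solution, $P_3$ implications orient all nine pairs between $\{e^-,\hat e,e^+\}$ and $\{f^-,\hat f,f^+\}$ alike. This defines a linear order on the elements. By $P$, the copies within each triple follow that order, so it satisfies all triples.

Conversely, take a linear order satisfying all triples. If $e$ is its $i$th element, put $e^-$ at $3i$, every $e_t$ at $3i+1$, and $e^+$ at $3i+2$, and let $\hat e=[3i,3i+2]$. Let $x_t$ be the interval spanned by $e_t$ and $f_t$, and let $x'_t$ be the interval spanned by $f_t$ and $g_t$. These intervals give a solution in both cases. $\square$
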